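\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\vec{x}}
\newcommand{\by}{\vec{y}}
\newcommand{\bz}{\vec{z}}
\newcommand{\bh}{\vec{h}}
\newcommand{\bw}{\vec{w}}
\newcommand{\bc}{\vec{c}}
\newcommand{\bY}{\vec{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\MAP}{MAP}
\DeclareMathOperator*{\argmax}{arg\,max}
\newenvironment{stmt}[1]{\par\medskip\noindent{\bf #1}\ \itshape}{\par\medskip}

\begin{document}

\title{On the Optimal Regret of F-measure Maximizers\\ in Structured Output Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
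The expected F-measure can be maximized exactly when every label vector is an admissible prediction. In structured output prediction, the prediction has to be a tree, a matching or some other combinatorial object, and the standard tool for producing one is a MAP decoder, which maximizes linear scores. This article determines how close to Bayes-optimality such a decoder can bring us, for arbitrary output spaces and arbitrary distributions. For every measure that is a continuous function of the proportions of true positives, false positives and false negatives, we show that the best worst-case regret attainable in polynomial time equals a geometric constant of the measure, its convexity gap. Any smaller regret requires exponentially many calls to the decoder, and is NP-hard to achieve on explicit output spaces that have a polynomial-time decoder. We then compute the constant exactly. It is $0.02547\ldots$ for the F-measure and $(5\sqrt5-11)/16=0.01127\ldots$ for the Jaccard index. For the F-measure, we give a simple algorithm that reaches this limit, up to any fixed accuracy, with a number of calls that is polylogarithmic in the number of labels. Up to the same accuracy, its regret is also at most the cube of its own expected loss.
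\end{abstract}

\noindent{\bf Keywords:} F-measure, Jaccard index, regret, structured output prediction, minimum Bayes risk decoding, hardness of approximation

\section{Introduction}

Parsers, named entity recognizers and predictors of RNA secondary structure all output a set of parts, and they are commonly scored by the overlap of this set with the true one. Encoding the two sets as vectors $\by,\bh\in\{0,1\}^m$ and writing $|\bh|=\sum_i h_i$, the two most familiar scores are the F-measure and the Jaccard index:
\begin{equation}\label{eq:FJ}
F(\by,\bh)=\frac{2\ip{\by}{\bh}}{|\by|+|\bh|}\,,\qquad
J(\by,\bh)=\frac{\ip{\by}{\bh}}{|\by|+|\bh|-\ip{\by}{\bh}}\,,
\end{equation}
with $0/0=1$. Only some vectors encode valid structures. They form the \emph{output space} $\cH\subseteq\{0,1\}^m$. If the true structure $\bY$ has distribution $P$, then a Bayes-optimal prediction for the F-measure is
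\begin{equation}\label{eq:bayes}
\bh_F\in\argmax_{\bh\in\cH}\ \E\left[F(\bY,\bh)\right].
\end{equation}

For $\cH=\{0,1\}^m$, this problem is solved by the General F-measure Maximizer (GFM) of \citet{demb11} and \citet{waeg14}. The latter article also shows that several popular shortcuts have a large worst-case regret, and it names structured outputs as a subject for future work. The unconstrained case is by now well studied. The Jaccard index is NP-hard to optimize but admits an approximation scheme \citep{chier10}, and calibrated convex surrogates need quadratic dimension for $F$ and exponential dimension for $J$ \citep{zhang26a,zhang26b}.

Much less is known under constraints. The usual assumption in structured output prediction is that linear functions can be maximized over $\cH$, which is called maximum a posteriori (MAP) inference. A single ratio can be maximized with this tool \citep{dink67}, a property that has been exploited for the F-measure of aggregated counts \citep{param14}. However, (\ref{eq:bayes}) is an average of ratios. GFM makes it linear by fixing the size $|\bh|$, and this may destroy tractability. For instance, MAP inference over the sets that are closed under a precedence relation is a minimum cut problem \citep{picard76}, whereas its version with a prescribed size encodes the clique problem. Exact methods have therefore been designed for spaces in which a dynamic program can keep track of the size \citep{wang17,bauer19,shay24}. The common general-purpose methods have a worst-case regret of at least $1/6$, as we recall in Section~4.1.

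This article asks what the best general-purpose method can achieve, and gives an exact answer. We extend a performance measure $U$ to fractional predictions and define its \emph{convexity gap} $\Gamma(U)$ as the largest amount by which an average of predictions can outperform all of them. Our main theorem says that $\Gamma(U)$ is the threshold between the regrets that MAP inference can guarantee efficiently and those that it cannot. For the measures in (\ref{eq:FJ}), we find $\Gamma(F)=\gamma_F$ and $\Gamma(J)=\gamma_J$, where
\begin{equation}\label{eq:const}
\gamma_F=\max_{r>1}\frac{(r-1)^2}{(r+1)^2(r^2+1)}=0.02547\ldots\,,\qquad
\gamma_J=\frac{5\sqrt5-11}{16}=0.01127\ldots
\end{equation}
Thus, any MAP decoder can be turned into a decoder that is within $2.55$ percentage points of the Bayes-optimal F-measure, whatever the constraints and the dependences between labels. No efficient general method guarantees $2.54$ points. The guarantee improves quickly for accurate predictions: up to an arbitrarily small error, the regret is at most $0.008$ if the returned prediction has an expected F-measure of $0.8$, and at most $0.001$ if that value is $0.9$.

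The proofs use several known ideas. The decomposition by the size of the prediction goes back to \citet{jansche07}. A Lagrangian search that ends with two solutions on either side of a budget is classical, see e.g.\ \citet{ravi96}, and related searches have been applied to loss-augmented inference against one reference output \citep{choi18}. Functions of a few linear forms are commonly optimized over a polytope by approximating a low-dimensional image of it \citep{mittal13}. The closest lower bounds are those of \citet{lee08,lee10}, who hide a solution from a linear optimization oracle in order to prove the intractability of specially designed nonlinear objectives. The use of list-decodable codes to turn an oracle bound into computational hardness is due to \citet{dobz12}. The principle that the gap of a relaxation can equal the threshold of approximability is familiar from \citet{ragh08} and \citet{vond13}. To our knowledge, the characterization of the optimal regret, the constants (\ref{eq:const}) and the cubic bound are new.

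We proceed as follows. Section~2 introduces the framework and states the main result. Section~3 evaluates the convexity gap for specific measures. Section~4 gives lower bounds, first for existing methods and then for all algorithms, and Section~5 presents algorithms that match them. Section~6 concludes with a discussion. Proofs for Sections~3 and~4 are collected in an appendix.

\section{Formal Framework and Main Result}

We will need to score fractional predictions. For $\by\in\{0,1\}^m$ and $\bx\in[0,1]^m$, let
$$
tp=\ip{\by}{\bx}\,,\qquad fp=|\bx|-tp\,,\qquad fn=|\by|-tp\,.
$$

\begin{stmt}{Definition 2.1}
A performance measure $U$ is called regular if $U(\by,\bx)=g(tp,fp,fn)$, where $g:\R_+^3\to[0,1]$ is continuous outside the origin, is invariant under multiplication of its argument by a positive constant, and satisfies $g(0,0,0)\ge g(0,1,0)$.
\end{stmt}

The last condition says that, when the truth is empty, an empty prediction is at least as good as any other. All $F_\beta$-measures are regular, as are the Jaccard index, the Tversky indices with positive weights, and the minimum and the geometric mean of precision and recall. For $F$ and $J$, the extension to fractional vectors is given by (\ref{eq:FJ}). We count an evaluation of $g$ as one operation.

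The \emph{utility} of $\bx$ is $u_P(\bx)=\E[U(\bY,\bx)]$. For $\by\ne\vec0$, the function $U(\by,\cdot)$ is continuous on $[0,1]^m$, while $U(\vec0,\cdot)$ is constant outside $\vec0$. Hence $u_P$ is continuous at every $\bx\ne\vec0$ and upper semicontinuous at $\vec0$.

\begin{stmt}{Definition 2.2}
An instance consists of an output space $\cH\subseteq\{0,1\}^m$, a distribution $P$ on $\cH$, and a MAP oracle, which for each $\bw\in\R^m$ returns some $\MAP(\bw)\in\argmax_{\bh\in\cH}\ip{\bw}{\bh}$. An inference algorithm must return an element of $\cH$. The regret of $\bh\in\cH$ is
$$
R_U(\bh)=\delta(P)-u_P(\bh)\,,\qquad\text{where }\ \delta(P)=\max_{\bh'\in\cH}u_P(\bh')\,.
$$
\end{stmt}

The next quantity depends on the measure alone.

\begin{stmt}{Definition 2.3}
A configuration is a triple $(S,P,\bx)$, where $S\subseteq\{0,1\}^d$ for some $d$, $P$ is a distribution on $S$, and $\bx\in\conv S$. The convexity gap of $U$ is
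$$
\Gamma(U)=\sup_{(S,P,\bx)}\Big(u_P(\bx)-\max_{\bh\in S}u_P(\bh)\Big)\,.
$$
\end{stmt}

\begin{stmt}{Theorem 2.4}
Let $U$ be a regular measure and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is an algorithm whose expected regret is at most $\Gamma(U)+\epsilon$ on every instance. Its running time and its number of MAP calls are polynomial in $m$. It accesses $P$ only through a sample whose size does not depend on $m$.
\item[(ii)] Let $\epsilon\le\Gamma(U)$. Every algorithm whose expected regret is at most $\Gamma(U)-\epsilon$ on all instances needs $2^{\Omega(m)}$ MAP calls, even if it knows $P$. Moreover, attaining this regret is NP-hard on a family of instances in which $P$ is given explicitly and MAP inference takes polynomial time.
\item[(iii)] $\Gamma(F)=\gamma_F$ and $\Gamma(J)=\gamma_J$, with the constants defined in (\ref{eq:const}).
\end{enumerate}
\end{stmt}

Part (iii) is contained in Theorems~3.1 and~3.2. Part (ii) follows by applying Theorems~4.1 and~4.2 to a configuration that almost attains the supremum. Part (i) is Theorem~5.4.

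\section{The Convexity Gap of the F-measure and Related Measures}

For a fixed outcome, the F-measure of an average of two predictions is a weighted mean of their F-measures. If the weights were the same for all outcomes, averaging could never help. The weights do, however, depend on the size of the outcome. In this section we determine how much can be gained from this dependence.

\subsection{The F-measure}

Define
$$
\Psi(v)=v+\min\big\{\gamma_F,\ v,\ (1-v)^3\big\}\,,\qquad v\in[0,1]\,.
$$
This function is continuous and nondecreasing, because the cubic term is the smallest of the three only when $1-v<0.3$.

\begin{stmt}{Theorem 3.1}
Let $U=F$. For every $S\subseteq\{0,1\}^m$, every distribution $P$ on $\{0,1\}^m$ and every $\bx\in\conv S$,
$$
u_P(\bx)\le\Psi(v)\,,\qquad\text{where }\ v=\max_{\bh\in S}u_P(\bh)\,.
$$
Moreover, $\Gamma(F)=\gamma_F$. There are configurations with $v\to0$ and $u_P(\bx)/v\to2$, and configurations with $v\to1$ and $u_P(\bx)-v=(3/8+o(1))(1-v)^3$.
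\end{stmt}

The maximum in (\ref{eq:const}) is attained at the real root $r\approx2.659$ of $r^3-2r^2-r-2$. The extremal configurations contain a small prediction and a large one, which are disjoint and whose sizes differ by the factor $r^2$. The truth is either a large superset of the small prediction or a small subset of the large prediction.

\subsection{The Jaccard Index}

Since $J=F/(2-F)$, one might use an F-measure maximizer for the Jaccard index. \citet{waeg14} bound the regret of this strategy, and \citet{zhang26b} improves their bound to $3-2\sqrt2\approx0.1716$. Treating the Jaccard index directly leads to a much smaller constant.

\begin{stmt}{Theorem 3.2}
Let $U=J$. For every $S\subseteq\{0,1\}^m$, every distribution $P$ on $\{0,1\}^m$ and every $\bx\in\conv S$, we have $u_P(\bx)\le\max_{\bh\in S}u_P(\bh)+\gamma_J$. Moreover, $\Gamma(J)=\gamma_J$.
\end{stmt}

\subsection{The Cosine Similarity}

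The gap can also vanish. For the geometric mean of precision and recall, also known as the cosine similarity, the utility of $\bx\neq\vec0$ has the form $\ip{\vec p}{\bx}/\sqrt{|\bx|}$ for a vector $\vec p$ that depends on $P$. If $\ip{\vec p}{\bh}\le v\sqrt{|\bh|}$ holds on $S$, then it holds on $\conv S$ by concavity of the square root. The convexity gap is therefore zero. By Theorem~2.4, MAP inference yields an arbitrarily small regret for the geometric mean of precision and recall, but not for their harmonic mean.

\section{Lower Bounds for Inference Algorithms}

We first look at the methods that are commonly applied when no exact algorithm is at hand. We then show that no efficient algorithm can go below the convexity gap.

\subsection{Existing General-Purpose Algorithms}

The simplest method returns the mode of $P$. Its worst-case regret for the F-measure tends to one as $m$ grows \citep[Theorem~3.2]{waeg14}.

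A second method calls the MAP oracle with the weights $P(Y_i=1)-\theta$, for a fixed or a tuned threshold $\theta$ \citep{good96,hamada10}. On $\cH=\{0,1\}^m$ this amounts to thresholding the marginals. Even with the best threshold, the worst-case regret is at least $1/6-o(1)$ \citep[Theorem~4.5]{waeg14}.

A third method selects the best element from a list of probable or sampled outputs \citep{kumar04,titov06}. Let $\bY$ be uniform on the sets $\{i,j\}$ with $i\in\{1,2\}$ and $j\in\{3,\ldots,m\}$. Every set in the support has utility $1/4+1/(2m-4)$, whereas $\{1,2\}$ has utility $1/2$. The worst-case regret is thus at least $1/4-o(1)$.

\subsection{Algorithms Based on an Oracle}

Our lower bound holds even if the algorithm can sample from log-linear models, such as conditional random fields with one weight per label. A \emph{Gibbs call} with weights $\bw$ returns $\bh\in\cH$ with probability proportional to $\exp\ip{\bw}{\bh}$.

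\begin{stmt}{Theorem 4.1}
Let $U$ be regular, let $(S,P,\bx)$ be a configuration with $v=\max_{\bh\in S}u_P(\bh)$, and let $0<2\epsilon<u_P(\bx)-v$. There is a constant $\alpha>0$ such that, for all large $m$, some distribution $P'$ on $\{0,1\}^m$ with at most $|S|$ atoms has the following property. For every randomized algorithm that makes at most $e^{\alpha m}$ MAP and Gibbs calls, there is an instance with distribution $P'$ and $\delta(P')\ge u_P(\bx)-\epsilon$ on which, with probability at least $1-\epsilon$, the output has utility at most $v+\epsilon$.
\end{stmt}

The proof takes many copies of the labels and imitates $\bx$ by a binary vector that uses different elements of $S$ in different copies. This vector is hidden among decoys, which use the same element of $S$ in almost all copies. A linear score prefers the hidden vector to all decoys only if it is correlated with the hidden pattern.

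\subsection{Algorithms with a Description of the Output Space}

An algorithm might try to do better by inspecting the code of the decoder. In the worst case this does not help.

\begin{stmt}{Theorem 4.2}
Under the assumptions of Theorem~4.1, one can assign an instance $(\cH_\varphi,P_\varphi)$ to every Boolean formula $\varphi$ such that
\begin{enumerate}
\item[(a)] $P_\varphi$ has at most $|S|$ atoms and is computable from $\varphi$ in polynomial time;
\item[(b)] for rational $\bw$, a maximizer of $\ip{\bw}{\cdot}$ over $\cH_\varphi$ is computable from $(\varphi,\bw)$ in deterministic polynomial time;
\item[(c)] $\delta(P_\varphi)\ge u_P(\bx)-\epsilon$ if $\varphi$ is satisfiable, and $\delta(P_\varphi)\le v+\epsilon$ otherwise.
\end{enumerate}
On these instances, it is NP-hard to find a prediction with regret less than $u_P(\bx)-v-2\epsilon$.
\end{stmt}

Both theorems apply to every configuration with a positive gap, including the two limiting families in Theorem~3.1. For the F-measure, an efficient algorithm can therefore guarantee neither a fraction larger than $1/2$ of the optimal utility, nor a regret of smaller order than the cube of its expected loss.

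\section{Algorithms with Optimal Worst-Case Regret}

We now turn to upper bounds. Like GFM, our algorithms go through the possible sizes of the prediction. The size constraint is imposed only on an average of two predictions, and the convexity gap accounts for the return to a single prediction.

\subsection{A Relaxed Inner Maximization}

\begin{stmt}{Lemma 5.1}
Let $\|\bw\|_1\le2$, let $k_1\le k_2$ be in $\{1,\ldots,m\}$, and let $\eta\in(0,1)$. There is a procedure $\textsc{Search}(\bw,k_1,k_2,\eta)$ that makes at most $2+\lceil\log_2(3m/\eta)\rceil$ MAP calls and returns two elements of $\cH$. If some $\bh\in\cH$ has $k_1\le|\bh|\le k_2$, then the segment between these two elements contains a point $\bx$ with $k_1\le|\bx|\le k_2$ and $\ip{\bw}{\bx}\ge\ip{\bw}{\bh}-\eta$ for all such $\bh$.
\end{stmt}

\begin{proof}
If the size of $\MAP(\bw)$ lies in $[k_1,k_2]$, return this vector twice. Otherwise, put $(\sigma,k)=(1,k_2)$ if it is too large, and $(\sigma,k)=(-1,k_1)$ if it is too small. Define the excess $e(\bx)=\sigma(|\bx|-k)$ and let $\bh_\theta=\MAP(\bw-\sigma\theta\vec1)$. Then $e(\bh_0)>0$. The vector $\bh_3$ minimizes $e$ over $\cH$, because $e$ is integer-valued there and $\ip{\bw}{\cdot}$ varies by at most $2$. If $e(\bh_3)>0$, no element of $\cH$ has an admissible size, and we return $\bh_3$ twice.

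In the remaining case, bisect the interval $[0,3]$, maintaining $\theta<\theta'$ with $e(\bh_\theta)>0\ge e(\bh_{\theta'})$, until $\theta'-\theta\le\eta/m$. Return $\bh_\theta$ and $\bh_{\theta'}$, and choose $\bx=\lambda\bh_\theta+(1-\lambda)\bh_{\theta'}$ with $e(\bx)=0$. Every $\bh\in\cH$ of admissible size has $e(\bh)\le0$, so for $t\ge0$,
$$
\ip{\bw}{\bh_t}-t\,e(\bh_t)\ \ge\ \ip{\bw}{\bh}-t\,e(\bh)\ \ge\ \ip{\bw}{\bh}\,.
$$
Averaging this inequality over $t\in\{\theta,\theta'\}$ gives
$$
\ip{\bw}{\bx}-\ip{\bw}{\bh}\ \ge\ \lambda\theta e(\bh_\theta)+(1-\lambda)\theta'e(\bh_{\theta'})
=-(\theta'-\theta)\lambda e(\bh_\theta)\ \ge\ -\eta\,. \qedhere
$$
\end{proof}

\subsection{An Algorithm for the F-measure}

Algorithm~1 takes the same input as GFM, namely $P(\vec0)$ and the vectors
$$
\vec\Delta_k=\E\left[\frac{2\bY}{|\bY|+k}\right],\qquad k=1,\ldots,m\,.
$$
They satisfy $\|\vec\Delta_k\|_1\le2$ and determine all utilities, since $u_P(\vec0)=P(\vec0)$ and $u_P(\bh)=\ip{\vec\Delta_{|\bh|}}{\bh}$ for $\bh\ne\vec0$.

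\begin{algorithm}[t]
\caption{Structured F-measure Maximizer}
\begin{algorithmic}
\STATE {\bf INPUT}: vectors $\vec\Delta_k$, probability $P(\vec0)$, a MAP oracle, accuracy $\epsilon\in(0,1)$
\STATE \textbf{set} $S=\{\MAP(-\vec1)\}$ and $k_1=1$;
\WHILE{$k_1\le m$}
\STATE \textbf{set} $k_2=\min\{m,\lfloor(1+\epsilon/2)k_1\rfloor\}$;
\STATE \textbf{add} to $S$ the two outputs of $\textsc{Search}(\vec\Delta_{k_2},k_1,k_2,\epsilon/2)$;
\STATE \textbf{set} $k_1=k_2+1$;
\ENDWHILE
\STATE \textbf{return} $\hat\bh\in\argmax_{\bh\in S}u_P(\bh)$;
\end{algorithmic}
\end{algorithm}

\begin{stmt}{Theorem 5.2}
Let $m\ge2$, let $\cH$ be any output space, and let $P$ be any distribution on $\{0,1\}^m$, not necessarily supported on $\cH$. Algorithm~1 makes $\mathcal O\big(\min\{m,\epsilon^{-1}\log m\}\log(m/\epsilon)\big)$ MAP calls and $\mathcal O(m)$ further operations per call. If its output has utility $v$, then
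$$
R_F(\hat\bh)\ \le\ \min\big\{\gamma_F,\ v,\ (1-v)^3\big\}+\epsilon\,.
$$
\end{stmt}

\begin{proof}
Each iteration increases the integer $k_1$ by a factor larger than $1+\epsilon/2$. Together with Lemma~5.1, this gives the complexity. If $\bh_F=\vec0$, then $\MAP(-\vec1)=\bh_F$ and the regret is zero. Otherwise, consider the iteration in which $k_1\le|\bh_F|\le k_2$. Every $\bx$ with $k_1\le|\bx|\le k_2$ satisfies
$$
u_P(\bx)\ \ge\ \ip{\vec\Delta_{k_2}}{\bx}\ \ge\ \frac{k_1}{k_2}\,u_P(\bx)\ \ge\ u_P(\bx)-\frac\epsilon2\,.
$$
Lemma~5.1 therefore provides $\bx\in\conv S$ with $u_P(\bx)\ge\ip{\vec\Delta_{k_2}}{\bh_F}-\epsilon/2\ge\delta(P)-\epsilon$. By Theorem~3.1, $u_P(\bx)\le\Psi(v)$.
\end{proof}

The input can be estimated from any model that permits sampling. Although it has $m^2+1$ entries, the required sample size does not depend on $m$. The reason is that $F$ is a positive semidefinite kernel, a classical type of property for similarity coefficients \citep{gower71}. Explicitly, for $\by\ne\vec0$ let $\phi(\by)\in L^2((0,\infty);\R^m)$ be the function $t\mapsto\sqrt2\,e^{-t|\by|}\by$, and let $\phi(\vec0)$ be a unit vector orthogonal to all of these. Then, for binary vectors,
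\begin{equation}\label{eq:kernel}
F(\by,\bh)=\ip{\phi(\by)}{\phi(\bh)}\,,\qquad\|\phi(\by)\|=1\,.
\end{equation}

\begin{stmt}{Corollary 5.3}
If Algorithm~1 is run on the empirical distribution of $n$ independent observations from $P$, then its expected regret is at most $\gamma_F+\epsilon+1/\sqrt n$.
\end{stmt}

\begin{proof}
Let $\hat u$ denote the empirical utility. Since $\E\,\hat u(\bh_F)=\delta(P)$,
\begin{equation}\label{eq:split}
\E\,R_F(\hat\bh)=\E\big[\hat u(\bh_F)-\hat u(\hat\bh)\big]+\E\big[\hat u(\hat\bh)-u_P(\hat\bh)\big]\,.
\end{equation}
The first term is at most $\gamma_F+\epsilon$ by Theorem~5.2. By (\ref{eq:kernel}), the second is at most $\E\|\frac1n\sum_i\phi(\bY^i)-\E\phi(\bY)\|\le1/\sqrt n$.
\end{proof}

\subsection{An Algorithm for All Regular Measures}

For a general measure, the utility is no longer linear once the size is fixed. We deal with this by running the search in several directions.

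\begin{stmt}{Theorem 5.4}
For every regular measure $U$ and every $\epsilon>0$, there are constants $n$ and $C$ and an algorithm with expected regret at most $\Gamma(U)+\epsilon$ on every instance. It uses $n$ independent observations from $P$, at most $Cm\log(2m)$ MAP calls, and polynomial time. For the Jaccard index one can take $n=\mathcal O(\epsilon^{-2})$ and $C=2^{\mathcal O(\epsilon^{-2}\log(1/\epsilon))}$ as $\epsilon\to0$.
\end{stmt}

\begin{proof}
It suffices to prove the bound $\Gamma(U)+4\epsilon$. If $\by$ and $\bx$ are not both zero, put $\tau(\by,\bx)=|\by|/(|\by|+|\bx|)$. Scale invariance gives $U=G(F,\tau)$, where
$$
G(f,\tau)=g\big(f/2,\ 1-\tau-f/2,\ \tau-f/2\big)
$$
is continuous on the compact triangle $0\le f\le2\min\{\tau,1-\tau\}$. Choose $\eta\in(0,1/2)$ such that changing $f$ by at most $2\eta$ within the triangle changes $G$ by at most $\epsilon$. Choose also a Lipschitz function $\tilde G$ on $\R^2$, with constant $\Lambda$, that is within $\epsilon$ of $G$ on the triangle. Let $n=\lceil(9\Lambda+1)^2/\epsilon^2\rceil$.

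\emph{The algorithm.} Draw $\by^1,\ldots,\by^n$ from $P$. Let $\hat P$ be their empirical distribution and write $\hat u=u_{\hat P}$. Let $A_k$ be the matrix with rows $2\by^i/(|\by^i|+k)$. For $|\bx|=k$, the vector $A_k\bx\in[0,1]^n$ lists the values $F(\by^i,\bx)$. Let $\mathcal N$ be the set of points of $(\eta/n)\mathbb Z^n$ in the $\ell_1$ unit ball. It is an $\eta$-net of this ball and has $(1/\eta)^{\mathcal O(n)}$ elements. Let $S\subseteq\cH$ consist of the sample, the vector $\MAP(-\vec1)$, and the outputs of $\textsc{Search}(A_k^\top\bc,k,k,\eta)$ for all $k\le m$ and $\bc\in\mathcal N$. Note that $\|A_k^\top\bc\|_1\le2$. Return $\hat\bh\in\argmax_{\bh\in S}\hat u(\bh)$.

\emph{Optimization error.} We claim that $\hat u(\bh)\le\hat u(\hat\bh)+\Gamma(U)+\epsilon$ for all $\bh\in\cH$. If $\bh=\vec0$, then $\bh\in S$. Otherwise, let $k=|\bh|$ and $K=\{\bx\in\conv S:|\bx|=k\}$. By Lemma~5.1, $K$ is nonempty and $\min_{\bx\in K}\ip{\bc}{A_k(\bh-\bx)}\le\eta$ for all $\bc\in\mathcal N$. The same minimum is then at most $2\eta$ for all $\bc$ in the ball. By the minimax theorem, some $\bx\in K$ satisfies $\|A_k(\bh-\bx)\|_\infty\le2\eta$. Since $\tau(\by^i,\bx)=\tau(\by^i,\bh)$, it follows that $\hat u(\bh)\le\hat u(\bx)+\epsilon$. The triple $(S,\hat P,\bx)$ is a configuration, so the claim follows.

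\emph{Estimation error.} We bound $\E\max_{\bh}(\hat u(\bh)-u_P(\bh))$. The outcome $\vec0$ contributes at most $\E|\hat P(\vec0)-P(\vec0)|\le1/\sqrt n$. For the other outcomes we replace $G$ by $\tilde G$, at a cost of $2\epsilon$. Let $\sigma_i$ and $\sigma_i'$ be independent random signs. The contraction inequality of \citet{maurer16} states that, for a $\Lambda$-Lipschitz function $\tilde G$ and any finite family of sequences $(a_i,b_i)_i$,
$$
\E\max\sum_i\sigma_i\tilde G(a_i,b_i)\ \le\ \sqrt2\,\Lambda\ \E\max\sum_i(\sigma_ia_i+\sigma_i'b_i)\,.
$$
By symmetrization, the remaining contribution is thus at most
$$
\frac{2\sqrt2\,\Lambda}{n}\Big(\E\max_{\bh}\sum_{i:\,\by^i\ne\vec0}\sigma_iF(\by^i,\bh)+\E\max_{\bh}\sum_{i:\,\by^i\ne\vec0}\sigma_i\tau(\by^i,\bh)\Big)\,.
$$
The first expectation is at most $\sqrt n$ by (\ref{eq:kernel}). For the second, sort the sample by decreasing size. The numbers $\tau(\by^i,\bh)\in[0,1]$ are then nonincreasing in $i$. The sum is therefore at most the largest absolute partial sum of the signs, whose expectation is at most $2\sqrt n$ by Doob's inequality. In total, the estimation error is at most $2\epsilon+(9\Lambda+1)/\sqrt n\le3\epsilon$.

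The decomposition (\ref{eq:split}), applied to $U$, now gives the bound $\Gamma(U)+4\epsilon$. For the Jaccard index, $G=f/(2-f)$, so that $\Lambda=2$ and $\eta=\epsilon/4$ are admissible.
\end{proof}

\section{Discussion}

We have determined how close MAP inference can come to Bayes-optimal prediction under overlap measures. For each regular measure, the answer is a single number, the convexity gap. For the F-measure and the Jaccard index this number is positive, so the exactness of GFM does not extend to all output spaces with tractable MAP inference, unless $\mathrm P=\mathrm{NP}$. It is also small: for the F-measure, it is less than one sixth of the worst-case regret of any method in Section~4.1.

The lower bounds concern algorithms that must work for all such spaces, and they use spaces constructed for this purpose. On a particular space the regret may well be zero, as it is whenever MAP inference remains tractable under a size constraint. Algorithm~1 only wraps an existing decoder and is easy to implement, but we have not evaluated it experimentally. The algorithm of Theorem~5.4 is mainly of theoretical interest, because of its dependence on $\epsilon$.

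Two questions remain open. The first is to find a closed form for the best function $\Psi$ in Theorem~3.1. By the proof of Theorem~5.2, any improvement of $\Psi$ applies to Algorithm~1 without a change to the algorithm. The second is to identify natural output spaces on which a positive regret is unavoidable.

\section*{Proofs of Theorems}

The upper bounds of Section~3 rest on the following statement about segments.

\begin{stmt}{Lemma A.1}
Let $P$ be a distribution on $\{0,1\}^m$, let $\bx$ lie on the segment between $\bx_0,\bx_1\in[0,1]^m$, and let $v=\max\{u_P(\bx_0),u_P(\bx_1)\}$. Then $u_P(\bx)\le\Psi(v)$ if $U=F$, and $u_P(\bx)\le v+\gamma_J$ if $U=J$.
\end{stmt}

\begin{proof}
\emph{Step 1: Reductions.} We may assume $u_P(\bx)>v$. Then $\bx$ is not an end point, and hence $\bx\ne\vec0$. An end point equal to $\vec0$ can be replaced by $\theta\bx$ with $\theta\downarrow0$, because $u_P(\theta\bx)\to0$ and both bounds are continuous and nondecreasing in $v$. So assume that both end points are nonzero. Then $u_P$ is continuous on the segment. By moving the worse end point towards $\bx$, we obtain $u_P(\bx_0)=u_P(\bx_1)=v$. We label the end points so that $0<a=|\bx_0|\le b=|\bx_1|$, and write $\bx=(1-\lambda)\bx_0+\lambda\bx_1$.

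Let $M_j(\by)>0$ be the denominator of $U(\by,\bx_j)$ in (\ref{eq:FJ}). Numerator and denominator are affine in the prediction, so
$$
U(\by,\bx)=\omega(\by)\,U(\by,\bx_0)+(1-\omega(\by))\,U(\by,\bx_1)\,,\qquad
\frac{\omega(\by)}{1-\omega(\by)}=\frac{(1-\lambda)M_0(\by)}{\lambda M_1(\by)}\,.
$$
With $D(\by)=U(\by,\bx_0)-U(\by,\bx_1)$, this gives
\begin{equation}\label{eq:gap}
\E\,D(\bY)=0\,,\qquad u_P(\bx)-v=\E\big[\omega(\bY)D(\bY)\big]\,.
\end{equation}
In particular, $u_P(\bx)-v\le\E\,U(\bY,\bx_0)=v$, which is one of the three bounds in $\Psi$.

We will use the following fact twice. If $\omega$ and $\omega'$ have odds $\rho\kappa$ and $\kappa$, with $\rho\ge1$, then
\begin{equation}\label{eq:odds}
\omega-\omega'=\frac{\rho-1}{1+\rho+\rho\kappa+1/\kappa}\le\frac{\sqrt\rho-1}{\sqrt\rho+1}\,.
\end{equation}

\emph{Step 2: Pairs of outcomes.} Let $\by,\by'$ satisfy $d=D(\by)>0$ and $d'=-D(\by')>0$. We claim that
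\begin{equation}\label{eq:pair}
\omega(\by)-\omega(\by')\le\gamma_U\Big(\frac1d+\frac1{d'}\Big)\,.
\end{equation}
Let $\rho$ be the odds of $\omega(\by)$ divided by the odds of $\omega(\by')$. We may assume $\rho>1$. The sizes $s=|\by|$ and $t=|\by'|$ are positive. Put
$$
p=\frac as\,,\qquad q=\frac tb\,,\qquad\rho_0=\frac{(s+a)(t+b)}{(s+b)(t+a)}\,.
$$
For $U=F$, we have
$$
\rho=\rho_0\,,\qquad d\le F(\by,\bx_0)\le\frac{2p}{1+p}\,,\qquad d'\le F(\by',\bx_1)\le\frac{2q}{1+q}\,.
$$
For $U=J$, we have $d\le J(\by,\bx_0)\le p$ and $d'\le J(\by',\bx_1)\le q$. The denominator of $J(\by,\bx_j)$ equals $(|\by|+|\bx_j|)/(1+J(\by,\bx_j))$, and so
\begin{equation}\label{eq:rhoJ}
\rho=\rho_0\Big(1-\frac{d}{1+J(\by,\bx_0)}\Big)\Big(1-\frac{d'}{1+J(\by',\bx_1)}\Big)
\le\rho_0\Big(1-\frac d{1+p}\Big)\Big(1-\frac{d'}{1+q}\Big).
\end{equation}
In both cases $\rho_0>1$. This is equivalent to $(s-t)(b-a)>0$, so $a<b$, $t<s$ and $pq<1$. The Cauchy--Schwarz inequality gives $(s+b)(t+a)=(s+b)(qb+ps)\ge sb(\sqrt p+\sqrt q)^2$, whence
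\begin{equation}\label{eq:rho0}
\rho_0\le\frac{(1+p)(1+q)}{(\sqrt p+\sqrt q)^2}\,.
\end{equation}

Consider $U=F$. Write $p=\tan^2\alpha$ and $q=\tan^2\beta$ with $\alpha,\beta\in(0,\pi/2)$, and let $\theta=(\alpha+\beta)/2$. Then $\theta<\pi/4$ because $pq<1$, and (\ref{eq:rho0}) reads $\rho^{-1/2}\ge\sin2\theta$. By convexity of $\sin^{-2}$,
$$
\frac1d+\frac1{d'}\ge\frac1{2\sin^2\alpha}+\frac1{2\sin^2\beta}\ge\frac1{\sin^2\theta}\,.
$$
Using (\ref{eq:odds}) and substituting $r=\cot\theta>1$, we obtain
$$
\frac{\omega(\by)-\omega(\by')}{1/d+1/d'}\le\sin^2\theta\ \frac{1-\sin2\theta}{1+\sin2\theta}=\frac{(r-1)^2}{(r+1)^2(r^2+1)}\le\gamma_F\,.
$$

Consider $U=J$. By (\ref{eq:rhoJ}) and (\ref{eq:rho0}),
$$
\rho\le\Phi(p,q):=\frac{(1+p-d)(1+q-d')}{(\sqrt p+\sqrt q)^2}\,,\qquad\text{where }p\ge d,\ q\ge d',\ pq<1\,.
$$
The derivative of $\Phi$ with respect to $p$ has the sign of $\sqrt{pq}-(1-d)$. On an interval of values of $p$, the maximum is therefore attained at an end point, and the same holds for $q$. Hence
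$$
\Phi(p,q)\le\max\{\Phi(1/q,q),\ \Phi(d,1/d),\ \Phi(d,d')\}\,.
$$
The first two values are less than one, since $(1+p)(1+q)=(\sqrt p+\sqrt q)^2$ when $pq=1$. As $\rho>1$, we conclude that $\rho\le\Phi(d,d')=\sigma^{-2}$, where $\sigma=\sqrt d+\sqrt{d'}<1$. By convexity, $1/d+1/d'\ge8/\sigma^2$. Thus (\ref{eq:odds}) yields
$$
\frac{\omega(\by)-\omega(\by')}{1/d+1/d'}\le\frac{\sigma^2(1-\sigma)}{8(1+\sigma)}\,.
$$
The right-hand side is maximal at $\sigma=(\sqrt5-1)/2$, where it equals $\gamma_J$. This proves (\ref{eq:pair}).

\emph{Step 3: The constant bounds.} Let $D^+$ and $D^-$ be the positive and negative parts of $D$. By (\ref{eq:gap}), they have the same mean $\mu>0$. For independent $\bY,\bY'\sim P$, inequality (\ref{eq:pair}) gives
\begin{align*}
\mu\,\big(u_P(\bx)-v\big)&=\E\big[(\omega(\bY)-\omega(\bY'))\,D^+(\bY)D^-(\bY')\big]\\
&\le\gamma_U\,\E\big[(D^+(\bY)+D^-(\bY'))\,\mathbf 1\{D(\bY)>0>D(\bY')\}\big]\\
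&=\gamma_U\,\mu\,\big(P(D<0)+P(D>0)\big)\ \le\ \gamma_U\,\mu\,.
\end{align*}

\emph{Step 4: The cubic bound.} Let $U=F$ and $L=1-v$. Since $\gamma_F<0.3^3$, we may assume $L\le0.3$. The losses $\ell_j(\by)=1-F(\by,\bx_j)$ both have mean $L$.

We first bound $|D|$. The function $\mathrm{dist}(\bx,\bx')=1-\sum_i\min(x_i,x_i')/\sum_i\max(x_i,x_i')$ is a metric on nonnegative vectors \citep{marc58}. It satisfies $\mathrm{dist}(\by,\bx_j)=1-J(\by,\bx_j)=2\ell_j/(1+\ell_j)$. The triangle inequality and Jensen's inequality give, for every $\by$,
$$
|J(\by,\bx_0)-J(\by,\bx_1)|\le\mathrm{dist}(\bx_0,\bx_1)\le\E\big[\mathrm{dist}(\bY,\bx_0)+\mathrm{dist}(\bY,\bx_1)\big]\le\frac{4L}{1+L}\,.
$$
Since $F=2J/(1+J)$ is an increasing and subadditive function of $J$,
\begin{equation}\label{eq:Dmax}
|D(\by)|\le\frac{8L}{1+5L}\,.
\end{equation}

Next, put
$$
\xi=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\,,\qquad
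\zeta(\by)=\frac{|\by|-\sqrt{ab}}{|\by|+\sqrt{ab}}\,,\qquad
Z=\E\big[\,|\zeta|\,\mathbf 1\{\zeta D>0\}\big]\,.
$$
The weight $\omega(\by)$ depends only on $|\by|$. Let $\omega_*$ be the value that its formula takes at size $\sqrt{ab}$. The odds ratio of $\omega(\by)$ and $\omega_*$ equals $(1+\xi\zeta)/(1-\xi\zeta)$. Hence $\omega-\omega_*$ has the sign of $\xi\zeta$, and (\ref{eq:odds}) gives
$$
|\omega-\omega_*|\le\frac{\xi|\zeta|}{1+\sqrt{1-\xi^2\zeta^2}}\le\frac{\xi|\zeta|}{2-\xi^2}\,.
$$
Together with (\ref{eq:gap}) and (\ref{eq:Dmax}), this yields
\begin{equation}\label{eq:cubic1}
u_P(\bx)-v=\E\big[(\omega-\omega_*)D\big]\le\frac{\xi Z}{2-\xi^2}\cdot\frac{8L}{1+5L}\,.
\end{equation}

It remains to bound $\xi Z$. For an outcome of size $s$, a comparison of sizes shows that
$$
\ell_0\ge\frac{|s-a|}{s+a}=\frac{|\zeta+\xi|}{1+\xi\zeta}\,,\qquad
\ell_1\ge\frac{|s-b|}{s+b}=\frac{|\zeta-\xi|}{1-\xi\zeta}\,.
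$$
We have $|s-a|/(s+a)=\tanh(\frac12|\ln(s/a)|)$, and $\tanh$ is subadditive on $[0,\infty]$. Every outcome therefore satisfies
$$
\frac{\ell_0+\ell_1}2\ \ge\ \frac{b-a}{2(b+a)}=\frac{\xi}{1+\xi^2}=:\xi'\,.
$$
If $\zeta>0$ and $D>0$, then $\ell_1>\ell_0$. If $\zeta<0$ and $D<0$, then $\ell_0>\ell_1$. In either case, both losses are at least
$$
\frac{|\zeta|+\xi}{1+\xi|\zeta|}\ \ge\ \xi+(1-\xi)|\zeta|\ \ge\ \xi'+(1-\xi)|\zeta|\,,
$$
where the first inequality follows from concavity in $|\zeta|\in[0,1]$. Taking expectations gives $L\ge\xi'+(1-\xi)Z$, and hence $\xi'(1-\xi)Z\le L^2/4$. Substituting into (\ref{eq:cubic1}), we find
$$
u_P(\bx)-v\le L^3\cdot\frac{2(1+\xi^2)}{(1-\xi)(2-\xi^2)(1+5L)}\,.
$$
From $\xi'\le L\le0.3$ we get $\xi\le1/3$ and $L\ge0.9\,\xi$. Therefore $(1-\xi)(1+5L)\ge1+2\xi$. Finally, $(1+2\xi)(2-\xi^2)\ge2(1+\xi^2)$ for $\xi\le1/3$, so the last fraction is at most one.
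\end{proof}

\begin{proof}[Proof of Theorems 3.1 and 3.2]
\emph{Upper bounds.} If $\bx=\vec0$, then $\bx\in S$. Otherwise, consider the polytope $K=\{\bx'\in\conv S:|\bx'|=|\bx|\}$. On $K$, the function $F(\by,\cdot)$ is linear, and so $J=F/(2-F)$ is convex. Thus $u_P$ attains its maximum over $K$ at a vertex. Since $K$ is the intersection of $\conv S$ with one hyperplane, this vertex lies on a face of $\conv S$ of dimension at most one, that is, on a segment between two elements of $S$. Lemma~A.1 now gives both upper bounds.

\emph{The constants.} We identify sets with their indicator vectors. Take positive integers $a<b$ and $M$, and let $r=\sqrt{b/a}$. Let $A,B,C_1,\ldots,C_M$ be disjoint sets with $|A|=a$, $|B|=b$ and $|C_i|=b-a$. With probability $1/2$, let $\bY=A\cup C_i$ for a uniformly random $i$. With probability $1/2$, let $\bY$ be a uniformly random $a$-element subset of $B$. Let $S$ consist of $A$, $B$ and the support of $\bY$, and put
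$$
\bx=\frac{r\,\vec1_A+\vec1_B}{r+1}\,,\qquad\text{so that }|\bx|=ra\,.
$$
Every outcome satisfies $F(\by,\bx)=2/(r+1)^2$, and hence $J(\by,\bx)=1/(r^2+2r)$. The predictions $A$ and $B$ have expected F-measure $1/(r^2+1)$ and expected Jaccard index $1/(2r^2)$. A prediction in the support has expected F-measure at most $1/(2r^2)+1/(2M)$, and the same bound holds for $J\le F$. As $M\to\infty$, the gaps for $F$ and $J$ tend to
$$
\frac2{(r+1)^2}-\frac1{r^2+1}=\frac{(r-1)^2}{(r+1)^2(r^2+1)}
\qquad\text{and}\qquad
\frac1{r^2+2r}-\frac1{2r^2}\,,
$$
respectively. The admissible values of $r$ are dense in $(1,\infty)$. The supremum of the first expression is $\gamma_F$, and the second equals $\gamma_J$ at $r=1+\sqrt5$. Hence $\Gamma(F)=\gamma_F$ and $\Gamma(J)=\gamma_J$. For $F$, letting $r\to\infty$ gives $v\to0$ and $u_P(\bx)/v\to2$.

\emph{The cubic order.} For a small rational $\beta>0$, take disjoint sets $B$ and $C$ whose sizes have the ratio $2\beta:(1-\beta)$. Let $S=\{C,\,B\cup C,\,B\}$, with probabilities $p_0$, $p_1$ and $\beta/2$, where $p_0-p_1=2\beta/(1+3\beta)$. We have $F(C,B\cup C)=1-\beta$ and $F(B,B\cup C)=4\beta/(1+3\beta)$. It follows that $C$ and $B\cup C$ have the same utility $v=1-\beta+\mathcal O(\beta^2)$, while $B$ has utility $\mathcal O(\beta)$. Let $\bx=\vec1_C+\frac12\vec1_B$. Its F-measures against the three outcomes are $2(1-\beta)/(2-\beta)$, $2/(2+\beta)$ and $2\beta/(1+2\beta)$. Subtracting the mean of the F-measures of $C$ and $B\cup C$, outcome by outcome, we get
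$$
u_P(\bx)-v=\beta^2\Big(-\frac{p_0}{2(2-\beta)}+\frac{p_1}{2(2+\beta)}+\frac{\beta}{(1+2\beta)(1+3\beta)}\Big)=\frac38\beta^3+\mathcal O(\beta^4)\,. \qedhere
$$
\end{proof}

\subsection*{The Construction for Theorems 4.1 and 4.2}

Let $S\subseteq\{0,1\}^d$, $P$, $\bx$, $v$ and $\epsilon$ be as in Theorem~4.1. Since $u_P(\bx)>v$, we have $\bx\notin S$, and so $\bx\ne\vec0$. By continuity of $u_P$ at $\bx$, there are a power of two $q$ and vectors $\bh^1,\ldots,\bh^q\in S$, with repetitions allowed, whose mean $\bx^\circ$ is nonzero and satisfies $u_P(\bx^\circ)\ge u_P(\bx)-\epsilon/2$. These vectors are not all equal, because $u_P(\bx^\circ)>v$. Hence, for a uniformly random $j$, the entropy $\kappa$ of $\bh^j$ (in nats) is positive. By upper semicontinuity, there is a rational $\eta\in(0,1/4]$ such that $u_P\le v+\epsilon/2$ within $\ell_\infty$-distance $4\eta$ of $S$. All these quantities are constants.

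For $N\ge1/\eta$, we use $m=Nd$ labels, arranged in $N$ blocks. Let $P'$ be the distribution of $(\bY,\ldots,\bY)$ with $\bY\sim P$. By scale invariance, a vector $\bz=(\bz_1,\ldots,\bz_N)\in S^N$ has utility
\begin{equation}\label{eq:mean}
u_{P'}(\bz)=u_P\Big(\frac1N\sum_{i=1}^N\bz_i\Big)\,.
\end{equation}
Put $\ell=\lceil\eta N\rceil$, so that $2\ell\le4\eta N\le N$. Call $\bz\in S^N$ a \emph{decoy} if it differs in at most $2\ell$ blocks from some $(\bh,\ldots,\bh)$ with $\bh\in S$. Let $\cH_0$ be the set of decoys. It contains the support of $P'$, and by (\ref{eq:mean}) every decoy has utility at most $v+\epsilon/2$.

For a word $c\in\{1,\ldots,q\}^N$, let $\bz(c)=(\bh^{c_1},\ldots,\bh^{c_N})$. A \emph{test} is a real array $\psi_i(j)$, with $i\le N$ and $j\le q$, such that $\sum_j\psi_i(j)=0$ and $\max_j\psi_i(j)\le1$ for every $i$. Its entries lie in $[1-q,1]$. We say that the test \emph{detects} $c$ if $\sum_i\psi_i(c_i)>\ell$.

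\begin{stmt}{Lemma A.2}
For every $\bw\in\R^m$ there is a set of at most $N$ tests, computable in polynomial time if $\bw$ is rational, such that every word $c$ detected by none of them satisfies
$$
\ip{\bw}{\bz(c)}\le\max_{\bz\in\cH_0}\ip{\bw}{\bz}
\qquad\text{and}\qquad
e^{\ip{\bw}{\bz(c)}}\le e^{-\kappa\ell}\sum_{\bz\in\cH_0}e^{\ip{\bw}{\bz}}\,.
$$
\end{stmt}

\begin{proof}
Let $\bw_i$ be the $i$-th block of $\bw$ and put $f_i(j)=\ip{\bw_i}{\bh^j-\bx^\circ}$. Then $\sum_jf_i(j)=0$, and $\ip{\bw}{\bz(c)}=W+\sum_if_i(c_i)$ for a number $W$ that does not depend on $c$. Let $M_i=\max_jf_i(j)\ge0$, and note that $M_i=0$ implies $f_i=0$. For $t\ge0$, define a test by $\psi^t_i=f_i/M_i$ if $M_i>t$, and $\psi_i^t=0$ otherwise. This produces at most $N$ distinct nonzero tests, and $f_i=\int_0^\infty\psi_i^t\,dt$.

Let $T$ be a set of $\ell$ blocks with the largest values $M_i$. If none of the tests detects $c$, then
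$$
\sum_if_i(c_i)=\int_0^\infty\sum_i\psi_i^t(c_i)\,dt\le\int_0^\infty\min\big\{\ell,\ \#\{i:M_i>t\}\big\}\,dt=\sum_{i\in T}M_i\,.
$$
Now form a random word $c'$ as follows. In each block $i\in T$, take a symbol that maximizes $f_i$. In $\ell$ further blocks, take independent uniform symbols. In all remaining blocks, take one common uniform symbol. The vector $\vec Z=\bz(c')$ is always a decoy, and
$$
\E\ip{\bw}{\vec Z}=W+\sum_{i\in T}M_i\ \ge\ \ip{\bw}{\bz(c)}\,.
$$
This proves the first inequality. The entropy $\mathrm{Ent}(\vec Z)$ is at least $\kappa\ell$, and Jensen's inequality gives $\ln\sum_{\bz\in\cH_0}e^{\ip{\bw}{\bz}}\ge\E\ip{\bw}{\vec Z}+\mathrm{Ent}(\vec Z)$. This proves the second.
\end{proof}

\begin{proof}[Proof of Theorem 4.1]
By adding labels that are always zero, it suffices to treat $m=Nd$. Choose a word $c$ uniformly at random and let $\cH_c=\cH_0\cup\{\bz(c)\}$. Fix a MAP oracle for $\cH_0$. Let the oracle for $\cH_c$ give the same answer unless $\bz(c)$ is strictly better. By Hoeffding's inequality, a fixed test detects $c$ with probability at most $e^{-2\eta^2N/q^2}$.

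Run the algorithm on $(\cH_0,P')$ and let $K$ be its budget of calls. The queries in this run are independent of $c$, and the output is a decoy. Consider a query whose tests do not detect $c$. By Lemma~A.2, the MAP oracles for $\cH_0$ and $\cH_c$ agree on it, and the Gibbs calls can be coupled so that they disagree with probability at most $e^{-\kappa\ell}$. The run on $\cH_c$ can therefore be coupled with the run on $\cH_0$ so that they differ with probability at most
$$
K\big(Ne^{-2\eta^2N/q^2}+e^{-\kappa\eta N}\big)\,.
$$
For $K\le e^{\alpha m}$, a sufficiently small $\alpha>0$ and large $N$, this is at most $\epsilon/2$.

By (\ref{eq:mean}), the law of large numbers and the continuity of $u_P$ at $\bx^\circ$, at least half of all words satisfy $u_{P'}(\bz(c))\ge u_P(\bx)-\epsilon$ when $N$ is large. For at least one of these words, the output on $\cH_c$ is a decoy with probability at least $1-\epsilon$.
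\end{proof}

For Theorem~4.2, we replace the random word by a codeword and use the following result of \citet{gs99}. Given a finite field $\mathbb F$, an integer $n\ge1$ and a set $\mathcal L\subseteq\mathbb F^2$, all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|\mathcal L|}$ points of $\mathcal L$ can be listed deterministically in time polynomial in $n$ and $|\mathbb F|$. The points need not have distinct first coordinates. Our treatment of the inner code is a variant of the usual argument for concatenation with a Hadamard code \citep{gs00}.

\begin{proof}[Proof of Theorem 4.2]
Let $\varphi$ have $n$ variables. Let $Q$ be the smallest power of two with $Q\ge16q^2n/\eta^4$, and let $\mathbb F$ be the field with $Q$ elements. Fix a map $\pi:\mathbb F\to\{1,\ldots,q\}$ whose fibers have equal size. We use $N=Q^3$ blocks, indexed by $(r,s,t)\in\mathbb F^3$. For an assignment $a\in\{0,1\}^n$, define the polynomial $p_a(X)=\sum_ia_iX^{i-1}$ and the word
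$$
c^a_{r,s,t}=\pi\big(s\,p_a(r)+t\big)\,.
$$
Every symbol occurs equally often in $c^a$, so $u_{P'}(\bz(c^a))=u_P(\bx^\circ)$. Put
$$
\cH_\varphi=\cH_0\cup\{\bz(c^a):a\text{ satisfies }\varphi\}\,.
$$
Let $P_\varphi$ be $P'$ with its probabilities replaced by fixed rational numbers, within total variation distance $\epsilon/2$. This changes every utility by at most $\epsilon/2$. Properties (a) and (c) follow.

We turn to (b). A best decoy is easy to find: for each $\bh\in S$, start from $(\bh,\ldots,\bh)$ and optimize the $2\ell$ blocks that offer the largest gains. By Lemma~A.2, a vector $\bz(c^a)$ can be strictly better only if one of at most $N$ known tests detects $c^a$. It thus suffices to compute, for a given test $\psi$, a list that contains all assignments $a$ whose word is detected. We can then keep those that satisfy $\varphi$ and compare their scores with that of the best decoy.

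For $r,b\in\mathbb F$, compute
$$
B_r(b)=Q^{-2}\sum_{s,t}\psi_{r,s,t}\big(\pi(sb+t)\big)\ \le1\,.
$$
Fix $r$, and give the functions of $(s,t,j)\in\mathbb F^2\times\{1,\ldots,q\}$ the inner product of the uniform distribution. The functions
$$
\chi_b(s,t,j)=q\,\mathbf 1\{\pi(sb+t)=j\}-1\,,\qquad b\in\mathbb F\,,
$$
have squared norm $q-1$. They are orthogonal, because $(sb+t,sb'+t)$ is uniform on $\mathbb F^2$ for $b\ne b'$. The function $\psi_{r,s,t}(j)$ has inner product $B_r(b)$ with $\chi_b$. It has mean zero and values in $[1-q,1]$, so its squared norm is at most $q-1$. Bessel's inequality gives $\sum_bB_r(b)^2\le(q-1)^2$. Consequently, the set
$$
\mathcal L=\{(r,b):B_r(b)>\eta/2\}
$$
has at most $4q^2Q/\eta^2$ elements.

If $\psi$ detects $c^a$, then the mean of $B_r(p_a(r))$ over $r$ exceeds $\eta$. Since $B_r\le1$, the graph of $p_a$ contains more than $\eta Q/2$ points of $\mathcal L$. By the choice of $Q$, we have $\eta Q/2\ge\sqrt{n|\mathcal L|}$. The algorithm of \citet{gs99} therefore lists $p_a$ in polynomial time, which proves (b).

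Finally, suppose that a prediction in $\cH_\varphi$ has regret less than $u_P(\bx)-v-2\epsilon$. If $\varphi$ is satisfiable, this prediction is not a decoy. If $\varphi$ is unsatisfiable, it is a decoy. Decoys can be recognized in polynomial time, so finding such a prediction decides satisfiability.
\end{proof}

\end{document}
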